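# Normal Sequences and Generalized Normals to Set Images

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the theorem of Mordukhovich, Nam, and Wang on limiting normals to the image of a set under a strictly differentiable mapping between Banach spaces. Its equalities assume that the mapping from the set onto its image is metrically regular around the reference point, that the derivative has closed and weak\*-extensible range, and that a tangential distance tends to zero. The proof uses one elementary lemma and a decomposition of a weak\* convergent sequence of functionals. It also yields exact formulas, in terms of a possibly smaller normal cone, when the tangential assumption is omitted. The companion formulas for Fréchet and Hölder normals follow in a few lines under their original assumptions.

**Keywords** Variational analysis · Metric regularity · Normal cones · Set images · Weak\* extensibility

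**Mathematics Subject Classification (2020)** Primary 49J52 · 49J53; Secondary 46B20

## 1 Introduction

This paper concerns the computation of normals to a *direct image* $f(\Omega)$, where $f\colon X\to Y$ acts between real Banach spaces, $\Omega\subset X$ is an arbitrary set, and the derivative of $f$ need not be surjective. Fix $\bar x\in\Omega$ and write
$$
\bar y:=f(\bar x),\qquad A:=\nabla f(\bar x),\qquad K:=\ker A .
$$

Mordukhovich and Wang [6] treated *inverse* images without surjectivity by means of restrictive metric regularity and weak\* extensibility. Mordukhovich, Nam, and Wang [5] extended this theory to direct images. Their principal result [5, Theorem 5.2] reads as follows; the terms are defined in Section 2. If $f$ is strictly differentiable at $\bar x$ and $f\colon\Omega\to f(\Omega)$ is metrically regular *at* $\bar x$, then the limiting normal cones satisfy
$$
N(\bar y;f(\Omega))\subset (A^*)^{-1}N(\bar x;\Omega). \tag{1.1}
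$$
Suppose in addition that metric regularity holds *around* $\bar x$ and that

**(a)** $AX$ is closed and $w^*$-extensible in $Y$;

**(b)** $\operatorname{tand}_{\Omega,K}(\bar x;\eta)\to0$ as $\eta\downarrow0$.

Then
$$
N(\bar y;f(\Omega))=(A^*)^{-1}N(\bar x;\Omega),\qquad A^*N(\bar y;f(\Omega))=N(\bar x;\Omega). \tag{1.2}
$$

The proof in [5] develops uniform estimates for $\varepsilon$-normals in two preparatory theorems. It then passes to the limit using a stability argument for adjoint equations, for which it refers to [4, 6]. We know of no other proof in this generality. Related finite-dimensional image rules under inner calmness conditions are due to Benko [1] and to Benko and Mehlitz [2]. In particular, [2, Theorem 3.1] gives equalities for tangents and regular normals and an upper estimate for limiting normals.

Our proof reverses the order of the original one. Instead of solving approximate adjoint equations and then making their solutions converge, we fix the desired limit $y^*$ and subtract $A^*y^*$ from the approximating normals. The remainder is weak\* null, so after a correction on $K$ the definition of extensibility applies directly. Neither the preparatory theorems nor the stability result is needed. Condition (b) plays no part in this argument, which therefore gives exact formulas without it. Remark 4.5 identifies the ideas retained from [5, 6].

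Section 2 collects the definitions. Section 3 proves the only lemma and derives from it the formulas for Fréchet normals [5, Theorem 4.2]. Section 4 proves (1.1) and (1.2) and discusses consequences. Section 5 treats Hölder normals [5, Theorem 6.1]. Apart from Example 4.4, the only outside results used are the Hahn–Banach theorem, the open mapping theorem, and the boundedness of weak\* convergent sequences.

We denote weak\* convergence by $\xrightarrow{w^*}$, the restriction of $x^*\in X^*$ to $K$ by $x^*|_K$, and the annihilator of $K$ by $K^\perp$.

## 2 Normal Cones and Regularity Assumptions

Let $S$ be a subset of a Banach space $Z$. For $z\in S$ and $\varepsilon\ge0$, the set of *$\varepsilon$-normals* is
$$
\widehat N_\varepsilon(z;S):=\Big\{z^*\in Z^*\ \Big|\ \limsup_{u\to z,\ u\in S\setminus\{z\}}\frac{\langle z^*,u-z\rangle}{\|u-z\|}\le\varepsilon\Big\}.
$$
The *Fréchet normal cone* is $\widehat N:=\widehat N_0$. The *limiting normal cone* $N(\bar z;S)$ consists of the weak\* limits of sequences $z_k^*\in\widehat N_{\varepsilon_k}(z_k;S)$ with $\varepsilon_k\downarrow0$ and $z_k\to\bar z$ in $S$. It is convenient to name such sequences.

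**Definition 2.1 (normal sequences)** A sequence $(z_k,z_k^*)\in S\times Z^*$ is *normal to $S$* if there are nonnegative numbers $\varepsilon_k\to0$, called its *errors*, such that for each large $k$
$$
\langle z_k^*,u-z_k\rangle\le\varepsilon_k\|u-z_k\|\quad\text{for all }u\in S\text{ near }z_k. \tag{2.1}
$$
Here and below the neighborhood may depend on $k$. We write $(z_k,z_k^*)\to(\bar z,z^*)$ if $z_k\to\bar z$ and $z_k^*\xrightarrow{w^*}z^*$.

Enlarging $\varepsilon_k$ to $\sup_{j\ge k}\varepsilon_j+1/k$ shows that:

- $z^*\in N(\bar z;S)$ if and only if some sequence normal to $S$ tends to $(\bar z,z^*)$;
- $z^*\in\widehat N(\bar z;S)$ if and only if the constant sequence $(\bar z,z^*)$ is normal to $S$.

The mapping $f$ is *strictly differentiable* at $\bar x$ with derivative $A$ if the Lipschitz constant of $f-A$ on a ball centered at $\bar x$ tends to zero with the radius. In this case, for any $x_k\to\bar x$ there are $r_k\to0$ such that for each large $k$
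$$
\|f(u)-f(x_k)-A(u-x_k)\|\le r_k\|u-x_k\|\quad\text{for all }u\in X\text{ near }x_k. \tag{2.2}
$$
Indeed, use the ball of radius $\|x_k-\bar x\|+1/k$. When $x_k\equiv\bar x$, Fréchet differentiability already gives (2.2) with $r_k=1/k$.

The restricted mapping $f\colon\Omega\to f(\Omega)$ is *metrically regular around* $\bar x$ if there is $\mu>0$ such that, for all $x\in\Omega$ near $\bar x$ and all $y\in f(\Omega)$ near $\bar y$,
$$
\text{there is }u\in\Omega\text{ with }f(u)=y\text{ and }\|u-x\|\le\mu\|y-f(x)\|. \tag{2.3}
$$
It is metrically regular *at* $\bar x$ if this is required only for $x=\bar x$. Up to an increase of $\mu$, property (2.3) is the estimate $\operatorname{dist}(x;f^{-1}(y)\cap\Omega)\le\mu\|y-f(x)\|$ used in [5].

A closed subspace $L\subset Y$ is *$w^*$-extensible* in $Y$ if every weak\* null sequence in $L^*$ has a subsequence whose terms extend to a weak\* null sequence in $Y^*$.

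The *tangential distance* of [5] is
$$
\operatorname{tand}_{\Omega,K}(\bar x;\eta):=\sup_{\substack{h\in K,\ \|h\|=1\\ x\in\Omega,\ \|x-\bar x\|\le\eta}}\ \liminf_{u\to x,\ u\in\Omega\setminus\{x\}}\Big\|h-\frac{u-x}{\|u-x\|}\Big\|. \tag{2.4}
$$
It is taken to be zero if $K=\{0\}$. As usual, the lower limit at an isolated point is $+\infty$. Note that (2.4) is nondecreasing in $\eta$.

Finally, we always have $A^*Y^*\subset K^\perp$. If $AX$ is closed, then $A$ induces an isomorphism of $X/K$ onto $AX$ by the open mapping theorem. Hence
$$
K^\perp=\{v^*\circ A\mid v^*\in(AX)^*\}=A^*Y^*, \tag{2.5}
$$
where the last equality follows from the Hahn–Banach theorem.

## 3 Normal Sequences and Fréchet Normals to Set Images

The following lemma carries normal sequences between $\Omega$ and $f(\Omega)$.

**Lemma 3.1 (transfer of normal sequences)** *Let $f$ be strictly differentiable at $\bar x$, let $x_k\to\bar x$ in $\Omega$, and put $y_k:=f(x_k)$. Let $\{y_k^*\}\subset Y^*$ be bounded, and let $x_k^*\in X^*$ satisfy $\|x_k^*-A^*y_k^*\|\to0$.*

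(i) *If $(y_k,y_k^*)$ is normal to $f(\Omega)$, then $(x_k,x_k^*)$ is normal to $\Omega$.*

(ii) *The converse holds if $f\colon\Omega\to f(\Omega)$ is metrically regular around $\bar x$.*

*When $x_k\equiv\bar x$, Fréchet differentiability suffices, and in* (ii) *so does metric regularity at $\bar x$.*

*Proof* Put $\delta_k:=\|x_k^*-A^*y_k^*\|+r_k\|y_k^*\|$, so that $\delta_k\to0$. By (2.2), for large $k$ and $u$ near $x_k$,
$$
\big|\langle x_k^*,u-x_k\rangle-\langle y_k^*,f(u)-y_k\rangle\big|\le\delta_k\|u-x_k\|. \tag{3.1}
$$
Let $\varepsilon_k$ be the errors of the sequence assumed to be normal.

In (i), every $u\in\Omega$ near $x_k$ satisfies $\|f(u)-y_k\|\le(\|A\|+r_k)\|u-x_k\|$. Hence $f(u)$ is near $y_k$, and (3.1) gives
$$
\langle x_k^*,u-x_k\rangle\le\big(\varepsilon_k(\|A\|+r_k)+\delta_k\big)\|u-x_k\|.
$$

In (ii), every $y\in f(\Omega)$ near $y_k$ equals $f(u)$ for some $u\in\Omega$ with $\|u-x_k\|\le\mu\|y-y_k\|$. Hence $u$ is near $x_k$, and (3.1) gives
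$$
\langle y_k^*,y-y_k\rangle\le\mu(\varepsilon_k+\delta_k)\|y-y_k\|.
$$
We used only (2.2) and the case $x=x_k$ of (2.3), which proves the last assertion. □

Constant sequences now give [5, Theorem 4.2]. Its statement involves the *Fréchet tangent cone*
$$
\widehat T(\bar x;\Omega):=\{h\in X\mid\langle x^*,h\rangle\le0\text{ for all }x^*\in\widehat N(\bar x;\Omega)\}.
$$

**Theorem 3.2 (Fréchet normals to direct images)** *Let $f$ be Fréchet differentiable at $\bar x\in\Omega$, and let $f\colon\Omega\to f(\Omega)$ be metrically regular at $\bar x$. Then*
$$
\widehat N(\bar y;f(\Omega))=(A^*)^{-1}\widehat N(\bar x;\Omega). \tag{3.2}
$$
*The condition $K\subset\widehat T(\bar x;\Omega)$ is necessary for the equality $A^*\widehat N(\bar y;f(\Omega))=\widehat N(\bar x;\Omega)$. It is sufficient when $AX$ is closed.*

*Proof* Lemma 3.1 for the constant sequences $(\bar x,A^*y^*)$ and $(\bar y,y^*)$ gives (3.2). Thus
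$$
A^*\widehat N(\bar y;f(\Omega))=\widehat N(\bar x;\Omega)\cap A^*Y^*.
$$
Since $K$ is a subspace, $K\subset\widehat T(\bar x;\Omega)$ means that $\widehat N(\bar x;\Omega)\subset K^\perp$. Necessity now follows from $A^*Y^*\subset K^\perp$, and sufficiency from (2.5). □

## 4 Limiting Normals to Set Images

Functionals pulled back by $A$ vanish on $K$. This suggests the following subcone of $N(\bar x;\Omega)$:
$$
N_K(\bar x;\Omega):=\Big\{x^*\ \Big|\ \exists\,(x_k,x_k^*)\to(\bar x,x^*)\text{ normal to }\Omega\text{ with }\big\|x_k^*|_K\big\|\to0\Big\}.
$$
The combination of weak\* and norm convergence is modeled on the mixed coderivative [4, Definition 1.32].

**Theorem 4.1 (limiting normals to direct images)** *Let $f\colon X\to Y$ be a mapping between Banach spaces that is strictly differentiable at $\bar x\in\Omega$.*

(i) *If $f\colon\Omega\to f(\Omega)$ is metrically regular at $\bar x$, then* (1.1) *holds.*

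(ii) *If $f\colon\Omega\to f(\Omega)$ is metrically regular around $\bar x$ and* (a) *holds, then*
$$
N(\bar y;f(\Omega))=(A^*)^{-1}N_K(\bar x;\Omega),\qquad A^*N(\bar y;f(\Omega))=N_K(\bar x;\Omega). \tag{4.1}
$$

(iii) *If* (b) *holds, then $N_K(\bar x;\Omega)=N(\bar x;\Omega)$.*

*In particular, both equalities* (1.2) *hold under the assumptions of* (ii) *and* (iii).

*Proof* (i) Let $(y_k,y_k^*)\to(\bar y,y^*)$ be normal to $f(\Omega)$. For large $k$, property (2.3) with $x=\bar x$ gives $x_k\in\Omega$ with $f(x_k)=y_k$ and $x_k\to\bar x$. By Lemma 3.1(i), the sequence $(x_k,A^*y_k^*)$ is normal to $\Omega$. Its functionals vanish on $K$ and converge weak\* to $A^*y^*$. Hence $A^*y^*\in N_K(\bar x;\Omega)\subset N(\bar x;\Omega)$.

(ii) The proof of (i) gives "$\subset$" in the first equality. Conversely, let $(x_k,x_k^*)\to(\bar x,A^*y^*)$ be normal to $\Omega$ with $\|x_k^*|_K\|\to0$. Let $d_k^*\in X^*$ be a norm-preserving extension of $x_k^*|_K$. The functionals $x_k^*-A^*y^*-d_k^*$ vanish on $K$, so (2.5) gives
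$$
x_k^*-A^*y^*-d_k^*=v_k^*\circ A\quad\text{with }v_k^*\in(AX)^*. \tag{4.2}
$$
The left side tends to zero at each point of $X$, so $v_k^*$ tends to zero at each point of $AX$. By (a), along a subsequence the $v_k^*$ have extensions $w_k^*\xrightarrow{w^*}0$ in $Y^*$. Then
$$
y_k^*:=y^*+w_k^*\xrightarrow{w^*}y^*\quad\text{and}\quad\|x_k^*-A^*y_k^*\|=\|d_k^*\|\to0 .
$$
By Lemma 3.1(ii), the sequence $(f(x_k),y_k^*)$ is normal to $f(\Omega)$. Thus $y^*\in N(\bar y;f(\Omega))$, which proves the first equality. Applying $A^*$ to it gives the second, because $N_K(\bar x;\Omega)\subset K^\perp=A^*Y^*$.

(iii) We may assume $K\ne\{0\}$. Let $(x_k,x_k^*)\to(\bar x,x^*)$ be normal to $\Omega$ with errors $\varepsilon_k$. By (b),
$$
\tau_k:=\operatorname{tand}_{\Omega,K}(\bar x;\|x_k-\bar x\|)+1/k\to0 .
$$
Fix a large $k$ and a unit vector $h\in K$. By (2.4), there are $u\in\Omega\setminus\{x_k\}$ arbitrarily near $x_k$ for which $w:=(u-x_k)/\|u-x_k\|$ satisfies $\|h-w\|\le\tau_k$. Therefore
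$$
\langle x_k^*,h\rangle=\langle x_k^*,w\rangle+\langle x_k^*,h-w\rangle\le\varepsilon_k+\tau_k\|x_k^*\|.
$$
The bound is independent of $h$ and tends to zero. Hence $\|x_k^*|_K\|\to0$ and $x^*\in N_K(\bar x;\Omega)$. □

This completes the proof of [5, Theorem 5.2]. We next record what (4.1) adds to that theorem.

**Corollary 4.2 (the role of the tangential condition)** *Under the assumptions of Theorem* 4.1(ii), *the two equalities* (1.2) *hold together if and only if $N_K(\bar x;\Omega)=N(\bar x;\Omega)$. If also $\dim K<\infty$, the first equality in* (1.2) *holds without* (b).

*Proof* The first assertion follows by comparing (1.2) with (4.1). If $\dim K<\infty$, pointwise and norm convergence agree in $K^*$. Then $N_K(\bar x;\Omega)=N(\bar x;\Omega)\cap K^\perp$, and this set has the same preimage under $A^*$ as $N(\bar x;\Omega)$. □

For inverse images the equality $N_K=N$ can be checked directly. This recovers the corresponding formulas of [5, 6] without the estimate of the tangential distance in [5, Proposition 5.3].

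**Corollary 4.3 (limiting normals to inverse images)** *Let $f$ be strictly differentiable at $\bar x$, let $f\colon X\to f(X)$ be metrically regular around $\bar x$, and let* (a) *hold. For every $\Theta\subset Y$ containing $\bar y$, both equalities* (1.2) *hold with $\Omega=f^{-1}(\Theta)$ and $f(\Omega)=\Theta\cap f(X)$.*

*Proof* Every preimage of a point of $f(\Omega)$ lies in $\Omega$. Hence $f\colon\Omega\to f(\Omega)$ is metrically regular around $\bar x$, and (4.1) holds.

Let $(x_k,x_k^*)\to(\bar x,x^*)$ be normal to $\Omega$ with errors $\varepsilon_k$. Fix a large $k$ and $h\in K$ with $\|h\|\le1$. For small $t>0$, apply the regularity of $f\colon X\to f(X)$ with $x=x_k+th$ and $y=f(x_k)$. Together with (2.2), it gives $u_t$ such that
$$
f(u_t)=f(x_k),\qquad\|u_t-x_k-th\|\le\mu r_kt .
$$
Thus $u_t\in\Omega$, and substituting $u_t$ in (2.1) yields
$$
\langle x_k^*,h\rangle\le\varepsilon_k(1+\mu r_k)+\mu r_k\|x_k^*\|.
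$$
Hence $\|x_k^*|_K\|\to0$, and so $N_K(\bar x;\Omega)=N(\bar x;\Omega)$. □

A single set shows that none of the three requirements in (a) and (b) can simply be deleted from the original theorem. It is patterned on known examples that separate the normal and mixed coderivatives [4, Example 1.35]. The failure of extensibility for $c_0\subset\ell_\infty$ is also known; see [4, Subsection 1.3.5].

**Example 4.4 (the assumptions cannot be dropped)** Give all products the maximum norm, and let $I_j:=(1/(j+1),1/j)$. Define $g\colon\mathbb R\to c_0$ by letting $g(t)_j$ be the length of $I_j\cap(-\infty,t)$. Then $g$ is $1$-Lipschitz. Given a linear operator $D$ from $c_0$ to a Banach space $Z$ with $\|D\|\le1$, put
$$
X:=\mathbb R\times c_0,\quad Y:=\mathbb R\times Z,\quad\Omega:=\operatorname{gph}g,\quad f(t,z):=(t,Dz),\quad\bar x:=0 .
$$
The mapping $f=A$ is an isometry of $\Omega$ onto $f(\Omega)$, so (2.3) holds.

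Let $e_k^*$ be the $k$th coordinate functional on $c_0$. The functional $(1,-e_k^*)$ is constant on the part of $\Omega$ over $I_k$. Letting $k\to\infty$ gives $A^*(1,0)=(1,0)\in N(0;\Omega)$.

On the other hand, let $(a_k,z_k^*)$ be the functionals of a sequence normal to $f(\Omega)$. Testing (2.1) at points with slightly larger $t$ gives
$$
a_k\le\varepsilon_k+\|D^*z_k^*\|.
$$
If $D^*$ maps weak\* null sequences to norm null sequences, then no element of $N(0;f(\Omega))$ equals $(1,0)$, and the first equality in (1.2) fails. This happens in each of the following cases.

1. Take $Z=\{0\}$. Then (a) holds.
2. Take $Z=c_0$ and the compact operator $Dz=(z_j/j)_j$. Then (b) holds because $K=\{0\}$. The range $AX$ is not closed, while its closure $Y$ is trivially $w^*$-extensible.
3. Take $Z=\ell_\infty$ and let $D$ be the inclusion. Then (b) holds and $AX$ is closed. The required property of $D^*$ is Phillips' lemma [3, Chapter VII]: the restrictions to $c_0$ of a weak\* null sequence in $\ell_\infty^*$ tend to zero in norm.

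**Remark 4.5 (comparison with the original proof)** Three ideas above come from [5]. These are the linearization and lifting in Lemma 3.1, the test on secants in Theorem 4.1(iii), and the Hahn–Banach correction $d_k^*$; see Theorems 4.2, 4.5, and 4.7 there. Applying extensibility to a weak\* null difference goes back to [6, Proposition 3.7] and [4, Proposition 1.125].

The simplification lies in the steps that disappear. The proof in [5] first solves a perturbed adjoint equation in $Y^*$ for each $k$, by a second Hahn–Banach extension. It then uses weak\* closedness of $A^*Y^*$ to solve the limiting equation. Finally, it chooses new solutions that converge, by the argument of [4, 6], and applies its uniform estimates to them. Decomposition (4.2) replaces these steps and produces convergent solutions at once. In addition, the second equality in (1.2) becomes an algebraic consequence of (4.1) and $N_K=N$, and the Fréchet formula (3.2) needs no separate estimates.

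## 5 Hölder Normals to Set Images

The argument of Lemma 3.1 also proves [5, Theorem 6.1]. Fix $s\in(0,1]$. The *Hölder $s$-normal cone* $\widehat N^s(\bar x;\Omega)$ consists of those $x^*$ for which there is a constant $\sigma\ge0$ with
$$
\langle x^*,u-\bar x\rangle\le\sigma\|u-\bar x\|^{1+s}\quad\text{for all }u\in\Omega\text{ near }\bar x .
$$
Its polar in $X$ is denoted by $\widehat T^s(\bar x;\Omega)$. The mapping $f$ is *Hölder $s$-differentiable* at $\bar x$ if, for some $\gamma>0$,
$$
\|f(u)-\bar y-A(u-\bar x)\|\le\gamma\|u-\bar x\|^{1+s}\quad\text{for all }u\text{ near }\bar x .
$$

**Theorem 5.1 (Hölder normals to direct images)** *Let $f$ be Hölder $s$-differentiable at $\bar x\in\Omega$, and let $f\colon\Omega\to f(\Omega)$ be metrically regular at $\bar x$. Then*
$$
\widehat N^s(\bar y;f(\Omega))=(A^*)^{-1}\widehat N^s(\bar x;\Omega).
$$
*If also $AX$ is closed and $K\subset\widehat T^s(\bar x;\Omega)$, then $A^*\widehat N^s(\bar y;f(\Omega))=\widehat N^s(\bar x;\Omega)$.*

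*Proof* For $u$ near $\bar x$ we have $\|f(u)-\bar y\|\le(\|A\|+1)\|u-\bar x\|$ and
$$
\big|\langle A^*y^*,u-\bar x\rangle-\langle y^*,f(u)-\bar y\rangle\big|\le\gamma\|y^*\|\,\|u-\bar x\|^{1+s}.
$$
Hence, if $y^*\in\widehat N^s(\bar y;f(\Omega))$ with constant $\sigma$, then $A^*y^*\in\widehat N^s(\bar x;\Omega)$ with constant $\sigma(\|A\|+1)^{1+s}+\gamma\|y^*\|$.

Conversely, let $A^*y^*\in\widehat N^s(\bar x;\Omega)$ with constant $\sigma$. For $y\in f(\Omega)$ near $\bar y$, choose $u$ by (2.3) with $x=\bar x$. The same inequality shows that $y^*\in\widehat N^s(\bar y;f(\Omega))$ with constant $\mu^{1+s}(\sigma+\gamma\|y^*\|)$.

The additional assumptions give $\widehat N^s(\bar x;\Omega)\subset K^\perp=A^*Y^*$, so applying $A^*$ to the first equality yields the second. □
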